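\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,algorithm}

\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\pf}[1]{\medskip\noindent Proof of #1.}

\title{Sharp Acceleration Thresholds for a Dubins Vehicle to Have\\ at Most Two Intercept Windows Against a Slower Target}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the set of all times at which a Dubins vehicle, with free final heading, can intercept a slower target whose trajectory is known. The connected components of this set are called windows. A stationary target is known to have at most two windows, and we ask how many a moving target can have. Let the speed and the minimum turning radius of the pursuer be one. We prove that a target of constant speed $v\in(0,1)$ has at most two windows if its acceleration does not exceed $(3-2v+3v^2)/8$, whereas every larger acceleration bound admits targets with infinitely many windows. A second sharp threshold is found for targets of variable speed at most $v<1$. Both follow from one pointwise criterion on velocity and acceleration, and both hold in the plane and in three dimensions. In particular, there are at most two windows of arrival at a fixed point in a constant drift field slower than the vehicle. Strictly below the thresholds, the windows can be computed up to a set of measure $4\varepsilon$ from $O(\log(1/\varepsilon))$ positions of the target. Two explicit examples illustrate the results.
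\end{abstract}

\section{Introduction}

Many guidance tasks require a pursuer to meet a target at a time other than the earliest one. This happens when several vehicles must arrive together, or when a rendezvous has to fit into a schedule. In this paper the pursuer is a Dubins vehicle \cite{Dubins}, so that its speed is constant and the curvature of its path is bounded. Such a vehicle cannot wait, and the ability to intercept at one time does not imply the ability to intercept a little later. The feasible times therefore split into windows. We study the Intercept Window Problem (IWP), which asks how many windows there can be.

For a stationary target the answer is known. Cockayne and Hall \cite{CH} described the positions reachable at a given time, which form a region bounded by arcs of involutes and cardioids, and Boissonnat and Bui \cite{BB} synthesized the shortest paths to a point. Ding, Xin, and Chen \cite{Ding} proved that the lengths of the paths to a point form a half line from which at most one interval is removed. Thus there are at most two windows. Chen, Wang, and Shi \cite{CWS} obtained the same structure when the final heading is prescribed. Bae et al.\ \cite{Bae} showed that the set of reachable positions in three dimensions is obtained by rotating the planar one.

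For a moving target, attention has centered on the opening of the first window, that is, on the Minimum-Time Intercept Problem (MTIP). Meyer, Isaiah, and Shima \cite{Meyer} gave conditions under which its solution is a shortest path to the intercept point, together with elongation strategies for later interception. Zheng, Shao, Chen, and Zhao \cite{Zheng} expressed the minimum time as a fixed point of one of three length functions $F$, $L^-$, and $L^+$ evaluated along the target's trajectory. For a constant velocity they computed it by finding all the zeros of certain transcendental equations. Buzikov and Galyaev \cite{BG} derived equations for the minimum time from the reachable set, and Buzikov \cite{Buzikov} gave a convergent iteration for Lipschitz trajectories. Later times are needed, for instance, to synchronize aircraft in wind, and a recent method searches for them by sampling \cite{Feurgard}.

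Our question is suggested by \cite{Zheng}. Each of the three functions may have several fixed points, and each fixed point may open or close a window. We are not aware of a previous sharp bound on the number of windows for a moving target, even one of constant velocity, or of a condition on maneuvers under which this number is bounded. Accelerations of the two players are compared in the classical capture condition of Cockayne \cite{Cockayne}, but that condition concerns whether capture can be forced in a game.

We show that the answer changes abruptly with the target's acceleration. In units where the pursuer's speed and maximum acceleration are one, a target of constant speed $v\in(0,1)$ has at most two windows if its acceleration is at most
\begin{align}\label{EQ:a1}
a_1(v)=\frac{3-2v+3v^2}{8}.
\end{align}
Under any larger bound, some target of speed $v$ has infinitely many windows. We also determine the corresponding threshold for targets whose speed varies and is at most $v<1$. No assumption is made on the initial position of the target. The proof extends $L^-$ and $L^+$ beyond the region where they are lengths of paths. The two extended graphs enclose a convex region of space-time, and a window can close only when the target enters this region. It then remains to decide which targets can enter it twice.

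Section \ref{SE:Pre} formulates the IWP and recalls the results that we use. The bound on the number of windows and its sharpness are presented in Section \ref{SE:Main}. Section \ref{SE:Alg} gives an algorithm for locating the windows, and Section \ref{SE:Ex} contains two examples.

\section{Preliminary}\label{SE:Pre}

\subsection{Problem formulation}

The engagement takes place in $\R^d$ with $d\in\{2,3\}$. A point is written as $(X,y)$, where $X\in\R^{d-1}$ and $y\in\R$. After scaling length and time, the position $p(t)$ of the pursuer has a Lipschitz derivative and satisfies
\begin{align}\label{EQ:dyn}
\|\dot p\|=1,\qquad \|\ddot p\|\le 1\ \text{a.e.},\qquad p(0)=(0,0),\qquad \dot p(0)=(0,1).
\end{align}
For $d=2$ this is the Dubins vehicle. By a \emph{target} we mean a given curve $E:[0,\infty)\to\R^d$ with Lipschitz derivative such that $\|\dot E\|\le v$ for some $v<1$.

\begin{problem}[IWP]
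Let $\cT$ be the set of all $t\ge0$ such that $p(t)=E(t)$ for some solution $p$ of Eq.~\eqref{EQ:dyn}. Determine the connected components of $\cT$, which are called the windows of the target.
\end{problem}

The set $\cT$ is closed by the Arzel\`a--Ascoli theorem. Its smallest element $t_m$ is the value of the MTIP.

\subsection{Notations and definitions}

To a point $(X,y)$ we associate the point $z=(x,y)=(\|X\|,y)$ of the half plane $\cH=\{x\ge0\}$, and $z(t)$ denotes the point associated to $E(t)$. A pair $(z,t)$ is called \emph{feasible} if a planar solution of Eq.~\eqref{EQ:dyn} is at $z$ at time $t$. The smallest such $t$ is denoted by $F(z)$. Let $\cD$ be the open unit disk centered at $(1,0)$, and let $\cC$ be its boundary. As usual, $\mathrm L_\alpha$ and $\mathrm R_\alpha$ stand for left and right arcs of radius one and angle $\alpha$, and $\mathrm S_\ell$ for a segment of length $\ell$.

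We use polar coordinates about the center of the left turning circle:
\begin{align}
1+x+iy=se^{i\xi},\qquad s\ge1,\quad |\xi|<\pi/2. \nonumber
\end{align}
For $b\in[0,\pi]$, define $r(b)>0$, $\varphi(b)\in[0,\pi]$, and $g(b)$ by
\begin{align}
\cos b+3i\sin b=r(b)e^{i\varphi(b)},\qquad g(b)=3b-\varphi(b). \nonumber
\end{align}
Then $r^2=1+8\sin^2b$ and $g'=24\sin^2b/r^2$. Hence $g$ increases from $0$ to $2\pi$, and $g(\pi-b)=2\pi-g(b)$. The endpoint of the path $\mathrm L_\alpha\mathrm R_{2b}$ satisfies
\[
1+x+iy=2e^{i\alpha}-e^{i(\alpha-2b)}=e^{i(\alpha-b)}(\cos b+3i\sin b).
\]
Thus $s=r(b)$ and $\xi=\alpha-b+\varphi(b)$, and the length of the path is $\xi+g(b)$.

\begin{definition}
For $z\in\cH$ with $s\le3$, let $b_s\in[0,\pi/2]$ solve $r(b_s)=s$, and set
\begin{align}
L^-(z)=\xi+g(b_s),\qquad L^+(z)=\xi+2\pi-g(b_s). \nonumber
\end{align}
\end{definition}

On the region $\mathcal R_3=\{x>0,\ y>0,\ s<3\}\setminus(\cD\cup\cC)$, these are the lengths of the two LR paths considered in \cite{Ding,Zheng}. We use the same formulas where the corresponding angle $\alpha$ is negative. Note that
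\begin{align}\label{EQ:sym}
L^+(x,y)=2\pi-L^-(x,-y).
\end{align}
A point $z\in\cH$ is called \emph{generic} if $x>0$, $z\notin\cC$, and $s\ne3$. The following lemma collects the results on curvature-bounded paths that we take from the literature.

\begin{lemma}\label{LE:known}
The following statements hold.
\begin{description}
\item (1) \emph{(Boissonnat and Bui \cite{BB})} On $\cD$ we have $F=L^+$. The shortest path to a point of $\cH\setminus\cD$ is of type $\mathrm R_\alpha\mathrm S_\ell$ with $0\le\alpha<2\pi$ and $\ell\geq0$.
\item (2) \emph{(Ding, Xin, and Chen \cite[Theorem 2]{Ding})} If $z\in\mathcal R_3$, then $F<L^-<L^+$ at $z$, and the feasible times at $z$ form the set $[F,L^-]\cup[L^+,\infty)$. At every other generic point they form the set $[F,\infty)$.
\item (3) \emph{(Bae et al.\ \cite{Bae})} For $d=3$, the set of positions reachable at time $t$ is obtained by rotating the planar one about the $y$ axis.
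\end{description}
\end{lemma}

By symmetry for $d=2$, and by statement (3) for $d=3$, we have $t\in\cT$ if and only if $(z(t),t)$ is feasible.

\section{Characterizing the solution of the IWP}\label{SE:Main}

We first identify the only way in which a window can close, and then determine which targets can make this happen twice. The proofs are given in Appendix \ref{App:A}.

\subsection{The blind region}

\begin{definition}
The blind region $\cK$ and the set $\cG$ of blind times of a target are
\[
\cK=\{(z,t)\in\cH\times\R \mid s<3,\ L^-(z)<t<L^+(z)\},\qquad \cG=\{t\ge0\mid (z(t),t)\in\cK\}.
\]
\end{definition}

With this definition, Lemma \ref{LE:known} takes a form that is valid at every point.

\begin{lemma}\label{LE:feasible}
A pair $(z,t)$ is feasible if and only if $t\ge F(z)$ and $(z,t)\notin\cK$. On $\cK$ we have $y<t<y+2\pi$. Moreover, $\cT$ contains $[T,\infty)$, where $T=(2\pi+\|E(0)\|)/(1-v)$.
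\end{lemma}

The function $F$ jumps across the upper half of $\cC$. The next lemma shows that, despite this jump, a slower target can leave the reachable set only through $\cK$.

\begin{lemma}\label{LE:close}
If $t_0\in\cT$, $t_1>t_0$, and $[t_0,t_1]\cap\cG=\varnothing$, then $[t_0,t_1]\subset\cT$.
\end{lemma}

Consequently, there are at most two windows whenever $\cG$ is an interval. For a target of constant velocity, this has a simple geometric reason.

\begin{lemma}\label{LE:convex}
The set of all $(X,y,t)\in\R^d\times\R$ with $(\|X\|,y,t)\in\cK$ is convex.
\end{lemma}

\subsection{A criterion for at most two windows}

To treat maneuvering targets, we need to compare their acceleration with the curvature of the boundary of $\cK$. Set
\[
\Phi(U,q)=\frac{3U^2-2Uq+3q^2}{8q}=q\,a_1(U/q),\qquad U\ge0,\ q>0,
\]
where $a_1$ is the polynomial in Eq.~\eqref{EQ:a1}. The function $\Phi$ is positive, and it is strictly increasing in $q$ for $q\ge U$. Given a velocity $V$ with $\|V\|<1$ and a unit vector $n$, write
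\begin{align}\label{EQ:wUq}
w=n\cdot V,\qquad U=\sqrt{\|V\|^2-w^2},\qquad q_0=\sqrt{1-w^2}.
\end{align}
Observe that $U<q_0$.

\begin{definition}[Mild target]
A pair $(V,A)$ of vectors with $\|V\|<1$ is mild if
\begin{align}\label{EQ:mild}
|n\cdot A|\le\Phi(U,q_0)\qquad\text{for every unit vector } n.
\end{align}
A target is mild if $(\dot E,\ddot E)$ is mild almost everywhere. It is strictly mild if, for some $\theta\in(0,1)$, the pair $(\dot E,\ddot E/\theta)$ is mild almost everywhere.
\end{definition}

\begin{remark}\label{RE:dim}
It suffices to test Eq.~\eqref{EQ:mild} in a plane containing $V$ and $A$. Indeed, the projection of $n$ onto this plane is a convex combination of two unit vectors of the plane with the same value of $w$. Hence mildness does not depend on the dimension of the ambient space.
\end{remark}

We measure the position of the target relative to $\cK$ by a dilation factor. For $0<t-\xi<2\pi$, define
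\begin{align}\label{EQ:lambda}
b=g^{-1}(t-\xi)\in(0,\pi),\qquad \lambda(z,t)=\frac{s}{r(b)}.
\end{align}
Then $\cK=\{\lambda<1\}$. By Lemma \ref{LE:feasible}, $\cK$ is contained in
\[
\Sigma=\{(z,t)\in\cH\times\R\mid \max(y,\xi)<t<2\pi+\min(y,\xi)\}.
\]
Since $y$ and $\xi$ are $1$-Lipschitz on $\cH$, both $t-y$ and $t-\xi$ increase along a target. Therefore $J=\{t\ge0\mid (z(t),t)\in\Sigma\}$ is an interval, possibly empty, which contains $\cG$. We write $\lambda(t)=\lambda(z(t),t)$ for $t\in J$.

\begin{lemma}\label{LE:max}
Suppose that the target is mild. If $t_1<t_2<t_3$ lie in $J$ and $\lambda(t_2)\ge1$, then
\begin{align}\label{EQ:max}
\lambda(t_2)\le\max\{\lambda(t_1),\lambda(t_3)\}.
\end{align}
In particular, $\cG$ is an interval or is empty. If the target is strictly mild, the inequality is strict.
\end{lemma}

Lemmas \ref{LE:close} and \ref{LE:max} lead to the first main result.

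\begin{theorem}\label{TH:two}
A mild target has at most two windows. That is, either $\cT=[t_m,\infty)$, or $\cT=[t_m,t_c]\cup[t_r,\infty)$ with $t_m\le t_c<t_r$.
\end{theorem}

The criterion cannot be relaxed. If a maneuver that violates it is available, together with its weaker multiples, then $\cT$ can locally be an arbitrary closed set.

\begin{theorem}\label{TH:converse}
Let $(V_0,A_0)$ be a pair with $0<\|V_0\|<1$ which is not mild. Let $S\subset\R$ be a closed set containing $0$, and let $\varepsilon>0$. Then there exist a planar target and numbers $t_0>\delta>0$ such that
\begin{description}
\item (1) the speed of the target always lies within $\varepsilon$ of $\|V_0\|$;
\item (2) at almost every time, its tangential acceleration and the magnitude of its lateral acceleration are a common multiple $\kappa(t)\in[0,1]$ of those of $(V_0,A_0)$;
\item (3) for $|t-t_0|\le\delta$, we have $t\in\cT$ if and only if $t-t_0\in S$.
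\end{description}
\end{theorem}

\subsection{The thresholds}

We now evaluate the criterion for the two usual models of a maneuvering target. Let $\eta_0\approx0.2261$ be the root of $3\eta^3-9\eta+2$ in $(0,1)$, let $c_0=a_1(\eta_0)/\sqrt{1-\eta_0^2}\approx0.3466$, and set
\begin{align}
a_2(v)=\begin{cases}a_1(v),&v\le\eta_0,\\ c_0\sqrt{1-v^2},&v\ge\eta_0.\end{cases}\nonumber
\end{align}

\begin{theorem}\label{TH:threshold}
Let $d\in\{2,3\}$, $0<v<1$, and $a\ge0$.
\begin{description}
\item (1) Consider the targets with $\|\dot E\|\equiv v$ and $\|\ddot E\|\le a$. If $a\le a_1(v)$, each of them has at most two windows. If $a>a_1(v)$, one of them has infinitely many.
\item (2) Consider the targets with $\|\dot E\|\le v$ and $\|\ddot E\|\le a$. If $a\le a_2(v)$, each of them has at most two windows. If $a>a_2(v)$, one of them has infinitely many.
\end{description}
\end{theorem}

\begin{remark}
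In physical units, $v$ is the ratio of the speeds and $a$ is the ratio of the maximum accelerations. The minimum of $a_1$ is $a_1(1/3)=1/3$. Thus three to one is exactly the acceleration advantage that guarantees at most two windows against every slower target of constant speed.
\end{remark}

\begin{remark}
Reaching a fixed point $p_f$ in a spatially uniform drift $W(t)$ amounts to intercepting $E(t)=p_f-\int_0^tW$. Hence there are at most two windows of arrival if $W$ is Lipschitz with $\|W\|\le v<1$ and $\|\dot W\|\le a_2(v)$. Also, if a target is mild for each of $N$ pursuers, then the times of simultaneous interception form at most $N+1$ intervals, because each pursuer excludes at most an initial interval and one further interval.
\end{remark}

\section{Algorithm for the solution of the IWP}\label{SE:Alg}

Lemma \ref{LE:feasible} decides whether a given time belongs to $\cT$ from the single position $E(t)$. Lemma \ref{LE:max} allows $\cG$ to be located by ternary search, and Lemma \ref{LE:close} shows that membership in $\cT$ is monotone on each side of $\cG$. These facts yield Algorithm \ref{ALG}, which needs neither a formula for $E$ nor an enumeration of zeros.

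\begin{algorithm}[h]
\caption{Locating the windows of a strictly mild target}\label{ALG}
\begin{description}
\item 1. Set $[t_l,t_u]=[0,T]$.
\item 2. While $t_u-t_l>\varepsilon$, let $t'<t''$ trisect $[t_l,t_u]$ and apply the first rule that fits:
\begin{description}
\item (a) if $t'$ or $t''$ lies in $\cG$, bisect on both sides of that point, with the test $t\in\cG$, until $t_l$ and $t_u$ are each within $\varepsilon$ of a point found in $\cG$, and go to step 3;
\item (b) if $t'\le\max(y,\xi)$ at $z(t')$, set $t_l=t'$;
\item (c) if $t''\ge2\pi+\min(y,\xi)$ at $z(t'')$, set $t_u=t''$;
\item (d) if $\lambda(t')\ge\lambda(t'')$, set $t_l=t'$, and otherwise set $t_u=t''$.
\end{description}
\item 3. By bisection, find $\hat t_2\in\cT\cap[t_u,T]$ within $\varepsilon$ of the minimum of this set. Put $\hat\cT=[\hat t_2,\infty)$.
\item 4. If $t_l\in\cT$, find $\hat t_1\in\cT\cap[0,t_l]$ in the same way and add $[\hat t_1,t_l]$ to $\hat\cT$.
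\end{description}
\end{algorithm}

In the following statement, proved in Appendix \ref{App:B}, the fixed functions $F$, $L^\pm$, $\xi$, and $\lambda$ are assumed to be evaluated exactly.

\begin{theorem}\label{TH:alg}
Let the target be strictly mild, and let $0<\varepsilon\le T/2$. Algorithm \ref{ALG} evaluates $E$ at $O(\log(T/\varepsilon))$ times and returns a set $\hat\cT\subset\cT$ such that $\cT\setminus\hat\cT$ has measure at most $4\varepsilon$.
\end{theorem}

The theorem covers both classes of Theorem \ref{TH:threshold} when $a$ is strictly below the threshold. It also solves the MTIP to accuracy $4\varepsilon$ whenever the first window is longer than $4\varepsilon$. A shorter first window may be missed.

\section{Examples}\label{SE:Ex}

Both examples are planar and work for every $v\in(0,1)$.

\subsection{Case A: two windows at constant velocity}

Let $E(t)=(0,1+v-vt)$. A straight path intercepts the target at $t=1$. At $t=2$ we have $0<\xi<\pi/4$ and $s<\sqrt2$, so that $b_s<\pi/6$. Since $g(b)\le2b$ on $[0,\pi/2]$,
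\[
L^-<\pi/4+\pi/3<2<\pi\le L^+ .
\]
Thus $2\notin\cT$, and the bound of Theorem \ref{TH:two} is attained.

\subsection{Case B: a third window in a steady turn}

This case shows that the threshold $a_1(v)$ is already sharp for circular motion. Take $z_0=(3\sqrt3/2-1,\,3/2)$ and $t_0=7\pi/6$, where $b=\pi/2$ and $\lambda=1$. Since $F(z_0)=\pi/3+3-\sqrt3<t_0$, a pair near $(z_0,t_0)$ is feasible exactly when $\lambda\ge1$. Let the target move uniformly on a circle, with
\[
E(t_0)=z_0,\qquad \dot E(t_0)=v\,(-1/2,\sqrt3/2),\qquad \ddot E(t_0)=-a\,(\sqrt3/2,1/2).
\]
The center of the circle lies on the line through $(-1,0)$ and $z_0$, so $\lambda$ is an even function of $t-t_0$ near $t_0$. We use the notations of Appendix \ref{App:A}.

First let $a=a_1(v)$. Lemma \ref{LE:max} gives $\lambda\ge1$ near $t_0$. If $\lambda\equiv1$ near $t_0$, then Eqs.~\eqref{EQ:second} and \eqref{EQ:factor} force $\eta=v$, that is, $w=0$. Then $b\equiv\pi/2$ and $\dot\chi=-1$, and Eq.~\eqref{EQ:first} gives $u=-3$, which is impossible. Hence $\lambda(t_1)>1$ for some $t_1<t_0$ close to $t_0$.

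Now increase $a$ slightly. By continuity, $t_1$ remains in $\cT$. However, Eq.~\eqref{EQ:second} gives $3\ddot\lambda(t_0)=a_1(v)-a<0$, so $t_0$ is an isolated point of $\cT$. The times $t_1$, $t_0$, and $T$ lie in three different windows.

\section{Conclusions}

The bound of two windows, known for stationary targets, was extended to slower moving targets that satisfy Eq.~\eqref{EQ:mild}. For the constant-speed and the bounded-speed models this gave explicit acceleration thresholds, at which the largest possible number of windows jumps from two to infinity. The same structure reduced the search for the windows of a strictly mild target to one ternary search and at most four bisections. Faster targets and prescribed final headings are not covered by these results.

\appendix

\section{Proofs for the results in Section \ref{SE:Main}}\label{App:A}

We begin with some properties of $F$ on $\cH\setminus\cD$. By Lemma \ref{LE:known}, $F=\alpha+\ell$ there, where
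\[
z=(1-\cos\alpha,\sin\alpha)+\ell(\sin\alpha,\cos\alpha).
\]
Since $\ell^2=\|z\|^2-2x$, we have
\begin{align}\label{EQ:Fbound}
F(z)\le2\pi+\|z\|.
\end{align}
For $z\ne0$, let $(\varrho,\vartheta)$ be polar coordinates about $(1,0)$, with $\vartheta\in(0,2\pi)$ measured clockwise from the direction of the origin. Then $F=\vartheta+\sqrt{\varrho^2-1}-\arccos(1/\varrho)$. The radial part has derivative $\sqrt{\varrho^2-1}/\varrho$, so its extension by zero to $\varrho<1$ is $C^1$. Therefore, near each $z\ne0$, the restriction of $F$ to $\cH\setminus\cD$ has a $C^1$ extension. Its gradient is the unit vector $(\sin\alpha,\cos\alpha)$. Taking the inner product with $\partial z/\partial\xi=(-y,1+x)$ gives, at fixed $s\leq3$,
\begin{align}\label{EQ:Fxi}
\partial_\xi(F-L^\pm)=2\cos\alpha-2\le0,
\end{align}
with strict inequality if $x>0$. Finally, at the point $(1-\cos2b,\sin2b)\in\cC$ with $0<b<\pi$, we have $F=2b$. This value equals $L^-$ if $b\le\pi/2$, and $L^+$ if $b\ge\pi/2$.

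\pf{Lemma \ref{LE:feasible}} Let $z$ be generic. The equivalence is immediate from Lemma \ref{LE:known} unless $s<3$, $y<0$, and $z\notin\cD$. In that case, increase $\xi$ at fixed $s$ until the lower half of $\cC$ is reached, where $F=L^+$. Eq.~\eqref{EQ:Fxi} gives $F(z)\ge L^+(z)$, and the equivalence follows.

Let $z$ be nongeneric. A feasible pair satisfies $t\ge F(z)$ by definition. Suppose that it lies in $\cK$, and prolong the path by a short arc of radius $2$. The new endpoint is associated to a generic point, and the new pair still lies in the relatively open set $\cK$. This contradicts the generic case.

Conversely, suppose that $t\ge F(z)$ and $(z,t)\notin\cK$. If $z=0$, then $t=0$ or $t\ge2\pi$, and a circle of length $t$ serves in the latter case. If $z\ne0$, approach $z$ by generic points outside $\cD$, chosen with $s>3$ if $s\ge3$ at $z$. The endpoints of the intervals in Lemma \ref{LE:known}(2) converge to their values at $z$. Hence $(z,t)$ is a limit of feasible pairs, and so it is feasible.

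Next, at fixed $s\in(1,3)$ we have $\partial_\xi(y-L^-)=s\cos\xi-1=x\ge0$. Thus $y-L^-$ is largest on the positive $y$ axis, where $L^-\ge F=y$ by continuity from $\mathcal R_3$. Therefore $L^-\ge y$, also at the origin, and $L^+\le y+2\pi$ by Eq.~\eqref{EQ:sym}. In particular, Eq.~\eqref{EQ:Fbound} holds on $\cD$ as well. If $t\ge T$, then $t\ge2\pi+\|E(t)\|$, and so $t\in\cT$. $\square$

\pf{Lemma \ref{LE:close}} Since $\cT$ is closed, it suffices to show that all times $t$ slightly larger than $t_0$ belong to $\cT$. Write $z=z(t_0)$ and $z'=z(t)$, so that $\|z'-z\|\le v(t-t_0)$. As $(z',t)\notin\cK$, we only need to prove $t\ge F(z')$. The terms $o(1)$ below refer to $t\downarrow t_0$.

The case $z=0$, $t_0=0$ cannot occur. Indeed, $g(b_s)=O((s-1)^{3/2})$ and $|\xi|\le|y|$ would give $L^-(z')\le(1+o(1))\|z'\|<t<L^+(z')$. Hence $t_0\ge2\pi$ if $z=0$.

Suppose first that $z'\notin\cD$. For $t$ close to $t_0$ this implies $z\notin\cD$. If $z=0$, then Eq.~\eqref{EQ:Fbound} gives $F(z')\le t$. If $z\ne0$, the $C^1$ extension of $F$ gives
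\[
F(z')\le F(z)+(1+o(1))\|z'-z\|\le t.
\]

Suppose now that $z'\in\cD$, so that $z\in\cD\cup\cC$ and $t_0\ge L^-(z)$. It is enough to prove $t>L^-(z')$, because $(z',t)\notin\cK$ then gives $t\ge L^+(z')=F(z')$. If $t_0>L^-(z)$, this follows by continuity. Otherwise $z=(1-\cos2b,\sin2b)$ and $t_0=2b$, with $0<b\le\pi/2$. If $b=\pi/2$, then $z=(2,0)$ and
\[
L^-(z')\le\pi+\xi(z')\le\pi+\|z'-z\|<t.
\]
If $b<\pi/2$, then $L^-$ is smooth near $z$. Differentiation (see Eq.~\eqref{EQ:dlambda} below, with $\lambda\equiv1$ and $\chi=b$) gives
\[
\nabla L^-(z)=(\tan b,1)=(\sin2b,\cos2b)+N\tan b,
\]
where $N=(-\cos2b,\sin2b)$ is the outward normal of $\cD$ at $z$. Since $N\cdot(z'-z)\le0$, we obtain $L^-(z')\le t_0+(1+o(1))\|z'-z\|<t$. $\square$

\pf{Lemma \ref{LE:convex}} Put $\gamma(s)=g(b_s)$. For $1<s<3$ we have $\gamma'=3\sqrt{s^2-1}/(s\sqrt{9-s^2})$. In the orthonormal polar frame, the Hessian of $L^-=\xi+\gamma(s)$ is
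\[
\begin{pmatrix}\gamma''&-s^{-2}\\-s^{-2}&\gamma'/s\end{pmatrix},\qquad\text{with determinant}\quad \frac{8}{(9-s^2)^2}.
\]
It is positive definite. Moreover, $\partial_xL^-=\gamma'(1+x)/s-y/s^2\ge0$, because $\gamma'\ge\sqrt{s^2-1}/s\ge|y|/s$. Hence $L^-(\|X\|,y)$ is convex on the convex set $\{(1+\|X\|)^2+y^2<9\}$. By Eq.~\eqref{EQ:sym}, $L^+(\|X\|,y)$ is concave there, and the region between the two graphs is convex. $\square$

\pf{Lemma \ref{LE:max}} The proof has four steps. The first two are valid in any dimension $d\ge2$.

\emph{Step 1: a differential identity.} On the domain of $\lambda$, put
\[
\chi=3b-t,\qquad c=\cos b,\qquad \sigma=\sin b>0,\qquad q=\lambda\sigma.
\]
Eq.~\eqref{EQ:lambda} gives $\xi=\varphi(b)-\chi$, and therefore
\begin{align}\label{EQ:coord}
1+x+iy=\lambda e^{-i\chi}(c+3i\sigma).
\end{align}
Differentiating, and using $3\,db=d\chi+dt$, we get
\[
e^{i\chi}(dx+i\,dy)=(c+3i\sigma)\,d\lambda+\frac q3\,(8\,d\chi-dt)+i\lambda c\,dt .
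\]
The imaginary part reads
\begin{align}\label{EQ:dlambda}
3\sigma\,d\lambda=\sin\chi\,dx+\cos\chi\,dy-\lambda c\,dt.
\end{align}

Consider a target $E=(X,y)$ at times when $x=\|X\|>0$. Set $e=X/x$, $n=(e\sin\chi,\cos\chi)$, and $\mu^2=\|\dot X\|^2-\dot x^2$, so that $\ddot x=e\cdot\ddot X+\mu^2/x$. Write $e^{i\chi}(\dot x+i\dot y)=u+iw$. Then $w=n\cdot\dot E$ and $u^2+\mu^2=U^2$, in agreement with Eq.~\eqref{EQ:wUq}, and
\begin{align}\label{EQ:first}
3\sigma\dot\lambda=w-\lambda c,\qquad u=c\dot\lambda+\frac q3(8\dot\chi-1).
\end{align}
We have $\dot w=\dot\chi u+n\cdot\ddot E+\mu^2\sin\chi/x$ almost everywhere, and $\frac{d}{dt}(\lambda c)=c\dot\lambda-q(\dot\chi+1)/3$. Differentiating the first relation in Eq.~\eqref{EQ:first}, and eliminating $\dot\chi$ by the second, yields
\begin{align}\label{EQ:second}
\frac{d}{dt}\big(3\sigma\dot\lambda\big)=Q+n\cdot\ddot E-\frac{3c(u+3q)}{8q}\,\dot\lambda,\qquad
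Q=\frac{3u^2+2uq+3q^2}{8q}+\frac{\mu^2\sin\chi}{x}.
\end{align}

We also claim that $0<\chi<\pi$ on $\Sigma$. If $\chi\le0$, then $\varphi(b)+|\chi|=\xi<\pi/2$. Hence $b<\pi/2$ and
\[
y\ge\tan\xi\ge\tan\varphi(b)+|\chi|=3\tan b+|\chi|\ge t,
\]
which is excluded on $\Sigma$. The map $(y,t)\mapsto(-y,2\pi-t)$ preserves $\Sigma$ and sends $(b,\chi)$ to $(\pi-b,\pi-\chi)$, so $\chi<\pi$ as well. By Eq.~\eqref{EQ:dlambda},
\begin{align}\label{EQ:mono}
\partial_x\lambda=\frac{\sin\chi}{3\sigma}>0\quad\text{on }\Sigma.
\end{align}

\emph{Step 2: critical points off the axis.} Let $t_*$ be an interior point of $J$ at which $x>0$, $\lambda\ge1$, and $\dot\lambda=0$. We show that, at $t_*$,
\begin{align}\label{EQ:key}
Q\ge\Phi(U,q_0),\quad\text{with strict inequality if }\lambda>1.
\end{align}
By Eq.~\eqref{EQ:first}, $w=\lambda c$. Thus $q^2=\lambda^2-w^2\ge q_0^2$, strictly if $\lambda>1$.

If $q\le3q_0$, then $w\cos\chi+\frac q3\sin\chi\le\sqrt{w^2+q_0^2}=1$. The real part of Eq.~\eqref{EQ:coord} gives
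\[
x=w\cos\chi+3q\sin\chi-1\le\frac{8q}{3}\sin\chi .
\]
Hence $Q\ge(3u^2+3\mu^2+2uq+3q^2)/(8q)\ge\Phi(U,q)$, and Eq.~\eqref{EQ:key} follows from the monotonicity of $\Phi$. If $q>3q_0$, then $\sin\chi>0$ and $U<q_0$ give
\[
Q\ge\frac{3q}{8}-\frac U4>\frac{3q_0}{4}-\frac U4\ge\Phi(U,q_0).
\]
This proves Eq.~\eqref{EQ:key}.

For a mild target, $n\cdot\ddot E\ge-\Phi(U,q_0)$ almost everywhere. This bound and the other terms on the right side of Eq.~\eqref{EQ:second} are continuous in $t$. So if $\lambda(t_*)>1$, the locally Lipschitz function $3\sigma\dot\lambda$ is strictly increasing near $t_*$. It vanishes at $t_*$, and therefore $t_*$ is a strict local minimum of $\lambda$.

\emph{Step 3: adding a dimension.} Suppose that Eq.~\eqref{EQ:max} fails. For $\delta>0$, consider the curve $E_\delta=((X,\delta),y)$ in $\R^{d+1}$. It is mild by Remark \ref{RE:dim}, and its distance from the $y$ axis is $\sqrt{x^2+\delta^2}>x$. For small $\delta$ its associated pairs stay in $\Sigma$ on $[t_1,t_3]$, and its dilation factor $\lambda_\delta$ tends uniformly to $\lambda$. By Eq.~\eqref{EQ:mono}, $\lambda_\delta(t_2)>\lambda(t_2)\ge1$. For small $\delta$ we also have $\lambda_\delta(t_2)>\max\{\lambda_\delta(t_1),\lambda_\delta(t_3)\}$. Thus $\lambda_\delta$ has an interior maximum larger than one. Since $E_\delta$ never meets the axis, this contradicts Step 2.

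This proves Eq.~\eqref{EQ:max}. As $J$ is an interval, so is $\cG=\{t\in J\mid\lambda(t)<1\}$.

\emph{Step 4: strictly mild targets.} Suppose that equality holds in Eq.~\eqref{EQ:max}. By Step 3, $\lambda\le\lambda(t_2)$ on $[t_1,t_3]$, and $\lambda$ cannot take smaller values on both sides of $t_2$. Hence $\lambda$ is a constant, at least one, on an open interval. Passing to a subinterval, we may assume that either $x>0$ or $x\equiv0$ on it.

In the first case Eq.~\eqref{EQ:key} applies. In the second case, Eq.~\eqref{EQ:second} holds with any fixed unit vector $e$ and without the term in $\mu$, and $Q\ge\Phi(U,q)\ge\Phi(U,q_0)$ because $|u|=U$. In both cases Eq.~\eqref{EQ:second} gives $0\ge(1-\theta)\Phi(U,q_0)>0$, a contradiction. $\square$

\pf{Theorem \ref{TH:two}} If $\cT$ has three or more components, there are times $t_1<t_2<t_3<t_4$ with $t_1,t_3\in\cT$ and $t_2,t_4\notin\cT$. By Lemma \ref{LE:close}, $\cG$ meets both $[t_1,t_2]$ and $[t_3,t_4]$. By Lemma \ref{LE:max}, it then contains $t_3$, contrary to Lemma \ref{LE:feasible}. Since $\cT$ is closed and contains $[T,\infty)$, it has one of the two stated forms. $\square$

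\pf{Theorem \ref{TH:converse}} By Remark \ref{RE:dim}, there is a unit vector $n$, coplanar with $V_0$ and $A_0$, such that $n\cdot A_0<-\Phi(U,q_0)$. Let $b_0=\arccos(n\cdot V_0)\in(0,\pi)$. Choose $z_0\notin\cD\cup\cC$ with $x>0$, $y>0$, and $s=r(b_0)$, and put $t_0=\xi+g(b_0)$. Since $F=L^-$ on the upper half of $\cC$, Eq.~\eqref{EQ:Fxi} gives $F(z_0)<L^-(z_0)\le t_0$. By Lemma \ref{LE:feasible}, a pair near $(z_0,t_0)$ is feasible exactly when $\lambda\ge1$.

Apply a linear isometry to $n$, $V_0$, and $A_0$ so that $n=(\sin\chi,\cos\chi)$ at $(z_0,t_0)$ and the component $u$ of $V_0$ equals $-U$. At the state $(t,E,\dot E)=(t_0,z_0,V_0)$ we then have
\[
\lambda=1,\qquad \dot\lambda=0,\qquad q=q_0,\qquad Q=\Phi(U,q_0).
\]
For planar motion near this state, Eq.~\eqref{EQ:second} has the form $3\sigma\ddot\lambda=\Psi(t,E,\dot E)+n\cdot\ddot E$, where $\Psi$ is smooth and $\Psi(t_0,z_0,V_0)=\Phi(U,q_0)$.

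Take a smooth function $h\ge0$ whose zero set is $t_0+S$, and let $f=-h^2$. Then $f$, $\dot f$, and $\ddot f$ vanish at $t_0$. Let $A(V)$ be the image of $A_0$ under the rotation that takes the direction of $V_0$ to that of $V$. Starting from the above state, solve the smooth differential equation
\[
\ddot E=\kappa A(\dot E),\qquad \kappa=\frac{3\sigma\ddot f-\Psi}{n\cdot A(\dot E)} .
\]
At $t_0$ we have $0<\kappa<1$. Hence, for a small $\delta>0$, the solution exists on $[t_0-\delta,t_0+\delta]$ and satisfies statements (1) and (2). Along it $\ddot\lambda=\ddot f$, so that $\lambda=1-h^2$, which proves statement (3). Finally, extend $E$ with constant velocity on both sides of this interval. $\square$

\pf{Theorem \ref{TH:threshold}} Put $\eta=U/q_0$. As $n$ runs over the unit vectors, $\eta$ runs over $[0,\|V\|]$, and for $V\neq0$ we have $\eta=\|V\|$ exactly when $w=0$. Since $q_0^2-U^2=1-\|V\|^2$,
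\begin{align}\label{EQ:Phi}
\Phi(U,q_0)=q_0\,a_1(\eta)=\sqrt{1-\|V\|^2}\;\frac{a_1(\eta)}{\sqrt{1-\eta^2}}.
\end{align}

(1) Here $\|V\|=v$ and $A$ is orthogonal to $V$, so $|n\cdot A|\le\|A\|U/v=\|A\|q_0\eta/v$. For $0\le\eta\le v$,
\begin{align}\label{EQ:factor}
a_1(\eta)-\frac\eta v\,a_1(v)=\frac38\Big(1-\frac\eta v\Big)(1-\eta v)\ge0.
\end{align}
Thus the target is mild if $a\le a_1(v)$, and Theorem \ref{TH:two} applies.

If $a>a_1(v)$, take orthogonal vectors $V_0$ and $A_0$ of norms $v$ and $a$. They violate Eq.~\eqref{EQ:mild} for $n=A_0/a$. Apply Theorem \ref{TH:converse} with
\[
S=\{0\}\cup\bigcup_{k\ge1}\Big[\frac1{2k+1},\frac1{2k}\Big].
\]
The resulting target has no tangential acceleration, so its speed is $\|\dot E(t_0)\|=v$ throughout. It has infinitely many windows of positive length.

(2) The derivative of $a_1(\eta)/\sqrt{1-\eta^2}$ has the sign of $9\eta-3\eta^3-2$, which increases on $[0,1]$ and vanishes at $\eta_0$. By Eq.~\eqref{EQ:Phi}, the minimum of $\Phi(U,q_0)$ over $n$ is therefore $a_2(\|V\|)$. The function $a_2$ is continuous and decreasing. Hence the target is mild if $a\le a_2(v)$.

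If $a>a_2(v)$, choose $V_0$ with $0<\|V_0\|<v$ and $a_2(\|V_0\|)<a$, and put $A_0=an$ for a minimizing $n$. This pair is not mild. Theorem \ref{TH:converse}, with $\varepsilon=v-\|V_0\|$ and the same set $S$, completes the proof. $\square$

\section{Proof for the theorem in Section \ref{SE:Alg}}\label{App:B}

\pf{Theorem \ref{TH:alg}} Step 2 maintains two properties: $\cG$ does not meet $[t_u,\infty)$, and $\cG$ does not meet $[0,t_l]$ unless $t_l=0$. They hold initially by Lemma \ref{LE:feasible}. Rule (a) preserves them because $\cG$ is an interval. Rules (b) and (c) preserve them because $t-y$ and $t-\xi$ increase along the target.

When rule (d) is reached, both $t'$ and $t''$ lie in $J$, and $\lambda\ge1$ at both. Suppose that $\lambda(t')\ge\lambda(t'')$. A point $t<t'$ of $\cG$ would give
\[
\lambda(t')<\max\{\lambda(t),\lambda(t'')\}=\lambda(t'')
\]
by Lemma \ref{LE:max}, a contradiction. The other alternative is symmetric.

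After step 2, the set $[t_l,t_u]\setminus\cG$ has measure at most $2\varepsilon$, and hence so has $\cT\cap[t_l,t_u]$. By Lemma \ref{LE:close}, $\cT$ meets each of $[0,t_l]$ and $[t_u,T]$ in a terminal subinterval, and the second of these contains $T$. The bisections of steps 3 and 4 are therefore valid, and each omits a part of $\cT$ of length at most $\varepsilon$. Every iteration uses at most two evaluations of $E$ and shortens its search interval by a fixed factor, which gives the stated count. $\square$

\end{document}
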